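\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm}

\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Estimating Closeness in Any Metric With Sublinear Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to estimate the earth mover's (Wasserstein) distance between two unknown distributions, each supported on at most $n$ points of an \emph{arbitrary} metric space of diameter at most $1$. Learning the distributions can take $\Omega(n)$ samples. For the discrete metric, where the distance is total variation, $\Theta(n/\log n)$ samples are known to be necessary and sufficient. We show that a sublinear number suffices in every metric: for a fixed additive error $\eps$, we use $n/\log^{(h)} n$ samples, where the logarithm is iterated $h=O(1/\eps)$ times. We also show that the $n/\log n$ rate does not extend to general metrics. Some require $n/(\log n)^{O(1/\log(1/\eps))}$ samples, so no fixed power of $\log n$ can be saved for all $\eps$. The core of our algorithm is an estimator for the maximum matching size of any $N$-vertex bipartite graph from the subgraph induced on $o(N)$ random vertices. As a consequence, monotonicity of a distribution over any partial order on $n$ elements can be tested with $o(n)$ samples.
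\end{abstract}

\section{Introduction}

Given two samples, how different are the sources that produced them? When the domain is larger than the samples, the empirical distributions say little about the true ones, and a central lesson of distribution testing is that the question can often be answered anyway. For distributions on $n$ elements, $\Theta(n^{2/3})$ samples decide whether they are equal or far apart in $\ell_1$ distance~\cite{BFRSW,CDVV}. Bhattacharya and Valiant~\cite{BV} found the optimal tradeoff when the two samples have unequal sizes. Even the value of the $\ell_1$ distance can be estimated from $O(n/\log n)$ samples~\cite{VV}.

These results treat all pairs of distinct elements as equally different, which is often not what one wants. For instance, the experiments of~\cite{BV} compare two words through the distributions of the words that follow them, and there the $\ell_1$ distance charges as much for replacing ``big'' by ``large'' as for replacing it by ``purple''. The usual remedy is to fix a cost $c(x,y)\in[0,1]$ and measure
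\[
W(p,q)=\inf\{\E\, c(X,Y): X\sim p,\ Y\sim q\},
\]
where the infimum is over all couplings. When $c$ is a metric this is the earth mover's distance, and the discrete metric gives $W(p,q)=\frac12\|p-q\|_1$. If each distribution is supported on at most $n$ points, the distance between the empirical distributions is accurate to within $\eps$ after $O(n/\eps^2)$ samples. To our knowledge, no better dependence on $n$ was known for general metrics.

In this work we show that $o(n)$ samples always suffice, with no assumption on the geometry. We also show that geometry has a price: for every $\gamma>0$ there is a constant $\eps>0$ for which $n/(\log n)^{\gamma}$ samples are not enough. Estimating the earth mover's distance is thus strictly easier than learning, and strictly harder than estimating the $\ell_1$ distance. The same algorithm applies to another basic problem in which the elements of the domain interact, that of testing monotonicity over a general partial order.

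\subsection{Related Work}

Estimation from fewer samples than learning requires is best understood for functionals that are sums of one term per domain element. Valiant and Valiant~\cite{VV} established the rate $\Theta(n/\log n)$ for entropy and $\ell_1$ distance, and Jiao, Han and Weissman~\cite{JHW} found the dependence on $\eps$ for the latter. The $\ell_1$ lower bound holds even when one distribution is known, so here, in contrast to~\cite{BV}, a larger sample from one source cannot make up for a smaller sample from the other. Orlitsky, Suresh and Wu~\cite{OSW} showed that $m$ samples predict the number of distinct elements among $\Theta(m\log m)$ samples. All of these methods ultimately estimate a function of one or two probabilities at a time. The earth mover's distance is the value of a linear program that couples all the probabilities.\footnote{Being the value of such a program does not by itself permit sublinear estimation. Let $\mathcal C\subset\{\pm1\}^n$ be a linear code with $2^{n/2}$ words and dual distance $\Omega(n)$, and measure distance using the test functions $(i,s)\mapsto c_is$, $c\in\mathcal C$, on $[n]\times\{\pm1\}$. Let $p_z$ be uniform on $\{(i,z_i)\}$. Its distance from the uniform distribution is $1$ for a random codeword $z$, and with high probability at most $0.9$ for a uniformly random $z$. Samples smaller than the dual distance have the same law in the two cases.}

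Previous sample bounds for the earth mover's distance exploit a specific geometry. Do Ba et al.~\cite{DNNR} treat low-dimensional grids and trees. On $[0,1]^d$ with $d\ge3$, Niles-Weed and Rigollet~\cite{NR} show that no estimator has worst-case error of smaller order than $(m\log m)^{-1/d}$, while the empirical distance achieves $m^{-1/d}$; our results concern fixed accuracy and do not address that gap. For arbitrary metrics, Beretta and Rubinstein~\cite{BR} obtain subquadratic \emph{time}, using a number of samples that is at least linear.

Transport between two samples is a matching problem, and estimating the size of a maximum matching is a well-studied task in sublinear algorithms. In graphs of bounded degree it is approximately determined by local statistics~\cite{NO,ACFK}. For general graphs, additive approximations are possible with a subquadratic number of adaptive adjacency queries~\cite{BKS}, but these queries range over all the vertices, whereas we never see most of them. Kapralov et al.~\cite{KMNT} study random \emph{edge} samples, and prove that an almost linear number is needed.

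Monotonicity testing of distributions was introduced by Batu, Kumar and Rubinfeld~\cite{BKR}, and studied over general partial orders by Bhattacharyya et al.~\cite{BFRV}. Aliakbarpour et al.~\cite{AGPRY} proved an $\Omega(n/\log n)$ lower bound, and gave sublinear testers for special classes of orders such as matchings. We know of no earlier $o(n)$ bound that holds for every order.

Our proofs borrow several ideas. We cover independent sets by a small family of sparse ``containers'', following Kleitman and Winston~\cite{KW}, and define the containers from samples as in~\cite{GGR}; see~\cite{BS} for containers in graph testing. The pigeonhole argument over widely separated scales is familiar from strong regularity lemmas and from stochastic matching~\cite{BDH}. Reading the matching size from the roots of the matching polynomial is due to Ab\'ert et al.~\cite{ACFK}, and our bound on the number of small roots is L\"uck's argument~\cite{Luck}. The lower bound starts from moment matching~\cite{RRSS}, with nodes like those of \v{S}palek~\cite{Spalek}. Graphs that have equal counts of small subgraphs but different matching sizes appear in~\cite{KMNT}, and the idea of compounding hardness across layers is used by Behnezhad, Roghani and Rubinstein~\cite{BRR} for local computation algorithms.

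\subsection{Our results}

Let $m^*(n,\eps)$ be the least $m$ with the following property. On every finite metric space of diameter at most $1$, there is an estimator that takes $m$ draws from each of any two distributions $p,q$ of support size at most $n$, and outputs $W(p,q)\pm\eps$ with probability at least $2/3$. The space is known to the estimator, and the supports are not. We write $\log^{(h)}$ and $\exp^{(h)}$ for $h$-fold iterates, and $C$ for sufficiently large absolute constants.

\begin{theorem}\label{thm:main}
For every fixed $0<\eps\le 8^{-3}$ and all sufficiently large $n$,
\[
\frac{n}{(\log n)^{C/\log(1/\eps)}}\ \le\ m^*(n,\eps)\ \le\ \frac{n}{\log^{(\lceil C/\eps\rceil)}n}.
\]
\end{theorem}

The upper bound rests on a statement about graphs. Let $\nu(G)$ denote the size of a maximum matching of $G$. A \emph{$\rho$-sample} of a set contains each element independently with probability $\rho$.

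\begin{theorem}\label{thm:match}
Let $\eps,\rho\in(0,1)$ and $N\ge\exp^{(\lceil16/\eps\rceil)}(C/(\eps\rho))$. There is an estimator $\hat\nu$ such that, for every bipartite graph $G$ on $N$ vertices, given the subgraph induced on a $\rho$-sample of the vertices (and the side of each sampled vertex),
\[
\E|\hat\nu-\nu(G)|\le\eps N.
\]
\end{theorem}

No bound on the degrees is assumed. For transport, Theorem~\ref{thm:match} gives a result that does not refer to the support size, or even to a metric: a sample predicts the empirical transport cost of a much larger sample. Let $\hat p_N,\hat q_N$ be the empirical distributions of $N$ draws from $p$ and from $q$.

\begin{corollary}\label{cor:extra}
Fix $\eps\in(0,1)$ and let $N$ be sufficiently large in terms of $\eps$. There is an estimator $\widehat W$ that sees only the costs between $N/\log^{(\lceil C/\eps\rceil)}N$ draws from $p$ and as many draws from $q$, and satisfies
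\[
\E\big|\widehat W-\E W(\hat p_N,\hat q_N)\big|\le\eps
\]
for all distributions $p,q$ and all measurable costs with values in $[0,1]$.
\end{corollary}

For our second application, call a function $g$ on a partial order \emph{monotone} if $g_u\le g_v$ whenever $u\prec v$.

\begin{corollary}\label{cor:mono}
For every fixed $\eps>0$ there is a function $m(n)=o(n)$ such that, for every partial order on $[n]$, $m(n)$ samples suffice to distinguish, with probability at least $2/3$, a monotone distribution from one at $\ell_1$ distance at least $\eps$ from all monotone distributions.
\end{corollary}

The two bounds of Theorem~\ref{thm:main} do not match, and we do not know whether a factor $(\log n)^{c(\eps)}$ can always be saved. The lower bound uses an ambient space with many more than $n$ points; for spaces of $n$ points we know only the $\Omega(n/\log n)$ bound of~\cite{VV}. Our estimators use exhaustive search, taking time $2^{o(n)}$, and are not intended to be practical.

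\subsection{Outline}

Section~\ref{sec:alg} states the algorithms, explains the ideas behind them, and derives the upper bounds for transport. Section~\ref{sec:mono} gives the application to monotonicity. The supporting lemmas are in Appendix~\ref{app:lem}, the analyses of the algorithms in Appendices~\ref{app:sparse} and~\ref{app:general}, and the lower bound in Appendix~\ref{app:lb}.

We write $e(G)$ for the number of edges, $\alpha(G)$ for the size of a largest independent set, and $\Gamma(F)$ for the set of vertices with a neighbor in $F$. By K\"onig's theorem, $\nu(G)+\alpha(G)=|V(G)|$ for bipartite $G$, so it is enough to estimate $\alpha$. The next observation lets us use several independent samples whose rates add up to at most $\rho$.

\begin{observation}\label{obs}
Suppose that the elements of a set receive independent random marks, each blank with probability at least $1-\rho$. Then the non-blank elements and their marks can be generated from a $\rho$-sample: keep each sampled element with probability $\Pr[\text{non-blank}]/\rho$, and draw its mark conditioned on being non-blank.
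\end{observation}

\section{Algorithms for Estimating Matchings and Transport}\label{sec:alg}

We give two algorithms. The first is accurate for sparse graphs. The second reduces an arbitrary graph to many sparse ones.

\subsection{Algorithm for Matchings: Sparse Case}

A closed walk is \emph{tree-like} if it is traced by the endpoint of a simple path that begins and ends as a single vertex, and at each step either gains a vertex not currently on it or loses its last vertex. This property depends only on the sequence of vertices visited. Let $|\omega|$ be the length of a walk $\omega$, and $v(\omega)$ its number of distinct vertices.

\begin{algorithm}[H]
Given a small $a>0$, let $S_1,S_2$ be independent $a$-samples of the vertices of a bipartite graph $H$. Set $R=\lceil e^{1/a^2}\rceil$, $k=R^3$ and $B=R^4$. With $\mathsf T_k$ the Chebyshev polynomial, define
\[
\varphi(x)=\sum_j\varphi_jx^j=1-\frac{1-\mathsf T_k(1-2u)}{2k^2u},\qquad u=\frac{x^2}{4B}.
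\]
For a graph $K$, let $Z(K)=\frac12\sum_\omega\varphi_{|\omega|}\,a^{-v(\omega)}$, summed over the tree-like closed walks in $K$.
\begin{enumerate}
\item Let $Y$ be the set of vertices of $H$ with no neighbor in $S_1$.
\item Let $K$ be a largest induced subgraph of $H[Y\cap S_2]$ with maximum degree at most $B$.
\item Output $\tilde\alpha=|Y\cap S_2|/a-Z(K)$.
\end{enumerate}
\caption{Estimating $\alpha$: Sparse Case}\label{alg:sparse}
\end{algorithm}

Only the sampled part of $Y$ is ever computed. Step 1 removes at most $2a\,e(H)$ vertices in expectation, and leaves a graph whose degrees have exponential tails. The number of nonzero roots of the matching polynomial is $2\nu$, and the power sums of the roots count tree-like walks. Since $\varphi$ approximates the indicator of $x\neq0$, the statistic $Z$ is a nearly unbiased estimate of $\nu$. It matters that the degree of $\varphi$ is much smaller than $B$. One vertex can change $Z$ by $B^{O(k)}$, but only about an $e^{-aB}$ fraction of the vertices must be deleted to enforce the degree bound.

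Let $\Lambda(a)=\exp\exp(5/a^2)$. The following is proved in Appendix~\ref{app:sparse}.

\begin{proposition}\label{prop:sparse}
If $a$ is at most a small absolute constant and $H$ is any bipartite graph on at most $N$ vertices, then Algorithm~\ref{alg:sparse} satisfies
\[
\Pr\big[|\tilde\alpha-\alpha(H[Y])|>6aN\big]\le6e^{-N/\Lambda(a)}.
\]
\end{proposition}

\subsection{Algorithm for Matchings: General Case}

Every induced subgraph gives a lower bound on $\alpha(G)$. By Proposition~\ref{prop:sparse} we can afford to try exponentially many of them and keep the largest estimate. We need one of these candidates to be sparse and to contain most of a maximum independent set.

\begin{algorithm}[H]
Let $J=\lceil4/\eps\rceil$, $r_0=\eps\rho/C$ and $r_{j+1}=1/(4\Lambda(r_j^4))$. For $j=0,\dots,J$, draw independently:
\begin{itemize}
\item an $r_j$-sample $T_j$ and an $r_j^2$-sample $T_j'$;
\item a set $U_j$, consisting of an $s$-sample of the left side and a $t$-sample of the right side, where $s,t$ are independent and uniform in $[0,r_j^3]$;
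\item two $r_j^4$-samples $S_{j,1},S_{j,2}$.
\end{itemize}
Let $P_j=\bigcup_{i\ge j}(T_i\cup T_i')$. For every $j<J$ and every subset $F\subseteq P_{j+1}$:
\begin{enumerate}
\item Let $A=V\setminus\Gamma(F)$ and $U=U_j\cap A$.
\item Let $X=\{v\in A\setminus U:\ \nu(G[U\cup\{v\}])=\nu(G[U])\}$.
\item Run Algorithm~\ref{alg:sparse} on $G[X]$, with $a=r_j^4$ and samples $S_{j,1}\cap X$, $S_{j,2}\cap X$.
\end{enumerate}
Let $\hat\alpha$ be the largest estimate obtained, truncated to $[0,N]$. Output $\hat\nu=N-\hat\alpha$.
\caption{Estimating $\nu$: General Case}\label{alg:general}
\end{algorithm}

Whether a sampled vertex lies in $A$ or $X$ depends only on edges between sampled vertices. The sampling rates add up to at most $3r_0\le\rho$, so by Observation~\ref{obs} the algorithm can be run on one $\rho$-sample.

To see why several scales are needed, fix a maximum independent set $I$. For each $j$, some $F\subseteq P_j$ defines a container $V\setminus\Gamma(F)$ that holds most of $I$ and has average degree $O(r_j^{-2})$. However, there are about $2^{r_jN}$ choices of $F$, far too many for a union bound at that degree. The containers can be chosen to be nested, so two consecutive ones differ in at most $N/J$ vertices. The coarser of the two then has a very short description, and is also close to a graph as sparse as the finer one. Step 2 uses a fresh sample to extract a sparse graph from it, without enumerating anything further.

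The next proposition, proved in Appendix~\ref{app:general}, establishes Theorem~\ref{thm:match}.

\begin{proposition}\label{prop:general}
Under the hypotheses of Theorem~\ref{thm:match}, Algorithm~\ref{alg:general} satisfies $\E|\hat\nu-\nu(G)|\le\eps N$.
\end{proposition}

\subsection{Algorithm for Transport}

\begin{proof}[Proof of Corollary~\ref{cor:extra}]
Consider $N$ draws from each distribution, most of which will not be observed. Let $L=\lceil4/\eps\rceil$, give each pair of draws $x,y$ from $p,q$ the weight $w(x,y)=\lfloor L(1-c(x,y))\rfloor$, and let $\nu_w$ be the maximum weight of a matching. Some optimal coupling of $\hat p_N$ and $\hat q_N$ is a perfect matching, so $W(\hat p_N,\hat q_N)$ is within $1/L$ of $1-\nu_w/(LN)$.

We remove the weights by the unfolding of Kao et al.~\cite{KLST}. Make $L$ copies of each draw, and let $G$ join $(x,i)$ to $(y,j)$ when $i+j=w(x,y)+1$. An edge of weight $w$ yields $w$ disjoint edges, so $\nu(G)\ge\nu_w$. By Egerv\'ary's theorem there are nonnegative integers $z_v$ with sum $\nu_w$ and $z_x+z_y\ge w(x,y)$ for all $x,y$. The copies $(v,i)$ with $i\le z_v$ cover all edges of $G$, so $\nu(G)=\nu_w$.

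Apply Theorem~\ref{thm:match} to $G$, which has $2LN$ vertices, with accuracy $\eps/8$. This needs a rate $\rho=O_\eps(1/\log^{(h)}N)$, where $h=\lceil128/\eps\rceil$, and estimates $\nu_w/(LN)$ with expected error at most $\eps/4$. By Observation~\ref{obs}, it suffices to see an $L\rho$-sample of the draws. This is a binomial number of independent draws from each distribution, which is at most $2L\rho N\le N/\log^{(h+1)}N$ with probability $1-o(1)$; otherwise we output $0$. Finally, one draw changes $W(\hat p_N,\hat q_N)$ by at most $1/N$, so its variance is at most $1/N$. The total expected error is at most $\eps/2+o(1)$.
\end{proof}

If $p$ and $q$ have support size at most $n$, then
\[
\E|W(\hat p_N,\hat q_N)-W(p,q)|\le\tfrac12\E\|\hat p_N-p\|_1+\tfrac12\E\|\hat q_N-q\|_1\le\sqrt{n/N}.
\]
Corollary~\ref{cor:extra} with accuracy $\eps/6$ and $N=\lceil36n/\eps^2\rceil$ therefore estimates $W(p,q)$ with expected error at most $\eps/3$. Markov's inequality gives the upper bound of Theorem~\ref{thm:main}.

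\section{Testing Monotonicity Over Partial Orders}\label{sec:mono}

We now prove Corollary~\ref{cor:mono}. For a nonnegative vector $x$, let $d(x)$ be its $\ell_1$ distance from the cone of monotone functions. If $p$ is $\eps$-far from all monotone distributions, then $d(p)\ge\eps/2$, as one sees by normalizing a nearest nonnegative monotone function. We use the identity
\begin{equation}\label{eq:layer}
d(x)=\int_0^\infty\nu_t(x)\,dt,
\end{equation}
where $\nu_t(x)$ is the maximum size of a matching of pairs $u\prec v$ with $x_u\ge t>x_v$. It combines two known facts: $d(x)$ is the integral of the distances to monotonicity of the Boolean functions $\mathbf 1\{x\ge t\}$~\cite{BRY}, and each such distance equals the size of a maximum matching of violated pairs~\cite{FLNRRS}.

Fix an arbitrary $\rho\in(0,1)$, and let $\delta=\eps/50$, $N=\lceil n/\delta^2\rceil$ and $M=\lceil2/(\rho\delta^2)\rceil$. Let $x$ be the vector of counts in $N$ draws from $p$, so that $\E|d(x)/N-d(p)|\le\delta$. We observe only a $\rho$-sample of these draws. Writing $\vee$ for the coordinatewise maximum, (\ref{eq:layer}) gives
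\[
d(x)=d(x\vee M)+\sum_{t=1}^M\nu_t(x).
\]

For the first term, let $\hat x$ be the observed counts divided by $\rho$. Given $x$, the entry $\hat x_u$ has mean $x_u$ and variance at most $x_u/\rho$. If $x_u\ge M/2$, then $\E|\hat x_u-x_u|\le\sqrt{x_u/\rho}\le\delta x_u$. If $x_u<M/2$, then $\E(\hat x_u-M)_+\le\E(\hat x_u-x_u)^2/(2M)\le\delta x_u$. Hence $d(\hat x\vee M)$ estimates $d(x\vee M)$ with expected error at most $\delta N$.

For $\nu_t(x)$, build a graph $G_t^0$ from two disjoint complete bipartite graphs for each $u$.
\begin{itemize}
\item The first has $x_u+1$ left vertices, one of which is called $u^+$, and $t$ right vertices. Deleting $u^+$ lowers its matching size by $\mathbf 1\{x_u<t\}$.
\item The second has $x_u$ left vertices and $t$ right vertices, one of which is called $u^-$. Deleting $u^-$ lowers its matching size by $\mathbf 1\{x_u\ge t\}$.
\end{itemize}
Form $G_t$ by adding the edges $u^+v^-$ for all $u\prec v$. Using such an edge in a matching yields a net gain of $1$ if $x_u\ge t>x_v$, and no gain otherwise. Thus $\nu_t(x)=\nu(G_t)-\nu(G_t^0)$.

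Both graphs have $2N+n(2t+1)\le5MN$ vertices. Each draw accounts for two of them, and the others are known in advance, so Observation~\ref{obs} lets us generate a $(\rho/2)$-sample of the vertices. For large $n$, Theorem~\ref{thm:match} with accuracy $\delta/(10M^2)$ estimates all $2M$ matching sizes with total expected error at most $\delta N$.

We obtain an estimate of $d(p)$ with expected error at most $3\delta$. Comparing it with $\eps/4$ gives the wrong answer with probability at most $0.24$, and we use at most $2\rho N$ samples with probability $1-o(1)$. Since $\rho$ was arbitrary, and the required size of $n$ does not depend on the order, Corollary~\ref{cor:mono} follows. \qed

\appendix

\section{Bounds on Roots and Degrees}\label{app:lem}

Throughout this appendix, $H$ is a bipartite graph on at most $N$ vertices, $a$ is at most a small absolute constant, and $R,k,B,\varphi$ are as in Algorithm~\ref{alg:sparse}. Let $B_0=\lceil a^{-2}\rceil$.

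\subsection{Roots of the matching polynomial}

The matching polynomial of $H$ is $\sum_i(-1)^im_ix^{|V(H)|-2i}$, where $m_i$ counts matchings of size $i$. We call its roots, with multiplicity, the roots of $H$. Exactly $2\nu(H)$ of them are nonzero, and their absolute values have product $m_{\nu(H)}\ge1$. We use two classical results.
\begin{itemize}
\item (Heilmann and Lieb~\cite{HL}) The roots are real, and lie in $[-2\sqrt\Delta,2\sqrt\Delta]$ if all degrees are at most $\Delta$. The roots of $H-v$ interlace those of $H$.
\item (Godsil~\cite{Godsil}) The sum of the $j$-th powers of the roots is the number of tree-like closed walks of length $j$.
\end{itemize}

\begin{lemma}\label{lem:roots}
Suppose that $H$ has maximum degree at most $B$, and that deleting at most $aN$ vertices leaves a graph $H_0$ of maximum degree at most $B_0$. Then, summing over the tree-like closed walks in $H$,
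\[
\Big|\tfrac12\sum_\omega\varphi_{|\omega|}-\nu(H)\Big|\le2aN.
\]
\end{lemma}

\begin{proof}
Let $\tau=a^{2/a}$, and let $z$ be the number of roots of $H_0$ with $0<|x|<\tau$. All roots of $H_0$ have $|x|\le2\sqrt{B_0}\le a^{-2}$, so $1\le\tau^za^{-2N}$, which gives $z\le aN$. Thus $H_0$ has at least $2\nu(H_0)-aN\ge2\nu(H)-3aN$ roots with $|x|\ge\tau$. By interlacing, so does $H$.

For $x=2\sqrt B\sin\theta$ we have $\varphi(x)=1-\big(\frac{\sin k\theta}{k\sin\theta}\big)^2$. Hence $\varphi(0)=0$ and $0\le\varphi\le1$ on $[-2\sqrt B,2\sqrt B]$. On the part of this interval where $|x|\ge\tau$, we have $1-\varphi(x)\le4/(R\tau)^2\le a$. The sum of $\varphi$ over the roots of $H$ therefore lies between $(1-a)(2\nu(H)-3aN)$ and $2\nu(H)$. By Godsil's theorem this sum is $\sum_\omega\varphi_{|\omega|}$.
\end{proof}

\subsection{Removing the neighbors of a sample}

\begin{lemma}\label{lem:tail}
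Let $Y$ be the set of vertices of $H$ with no neighbor in an $a$-sample $S$, and let $\Delta\ge1$ be an integer. Except with probability $\exp(-2e^{-2a\Delta}N/\Delta^2)$, there is a set $D_\Delta$ of at most $2e^{-a\Delta}N$ vertices such that $H[Y\setminus D_\Delta]$ has maximum degree at most $\Delta$.
\end{lemma}

\begin{proof}
Fix an edge-maximal subgraph $H_\Delta$ of maximum degree at most $\Delta$. Let $D_\Delta$ be the set of vertices that have exactly $\Delta$ neighbors in $H_\Delta$, none of them in $S$. Every edge outside $H_\Delta$ has an endpoint of degree $\Delta$ in $H_\Delta$, and if that endpoint is in $Y$ then it is in $D_\Delta$. So $H[Y\setminus D_\Delta]\subseteq H_\Delta$. Now $\E|D_\Delta|\le e^{-a\Delta}N$, and adding one vertex to $S$ changes $|D_\Delta|$ by at most $\Delta$. McDiarmid's inequality gives the claim.
\end{proof}

\begin{lemma}\label{lem:cont}
Let $I$ be an independent set of $H$, and $A$ any set of vertices. Let $T$ be an $r$-sample and $T'$ an independent $r^2$-sample. Put $A'=A\setminus\Gamma(I\cap T)$ and $A''=A'\setminus\Gamma(A'\cap T')$. Then
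\[
\E|(I\cap A)\setminus A''|\le rN\qquad\text{and}\qquad\E\,e(H[A''])\le N/r^2.
\]
\end{lemma}

\begin{proof}
Since $I$ is independent, $I\cap A\subseteq A'$. A vertex with $d$ neighbors in $I$ lies in $A'$ with probability at most $(1-r)^d$, and $d(1-r)^d\le1/r$. So the expected number of adjacent pairs in $I\times A'$ is at most $N/r$. Each such pair causes the removal of its vertex of $I$ with probability at most $r^2$, which proves the first bound. A vertex of degree $d$ in $H[A']$ survives to $A''$ with probability $(1-r^2)^d$, and $d(1-r^2)^d\le1/r^2$, which proves the second.
\end{proof}

\subsection{Extracting a sparse subgraph}

The next lemma analyzes Step 2 of Algorithm~\ref{alg:general}. We abbreviate $\nu(H[U])$ to $\nu(U)$.

\begin{lemma}\label{lem:extract}
Let $s,t$ be independent and uniform in $[0,b]$, let $U$ consist of an $s$-sample of the left side of $H$ and a $t$-sample of the right side, and let $X=\{v\notin U:\nu(U+v)=\nu(U)\}$. Then for every fixed vertex set $D$,
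\[
\E\,e(H[X])\le N/b\qquad\text{and}\qquad\E|V(H)\setminus X|\le bN+2|D|+2b\,e(H-D).
\]
\end{lemma}

\begin{proof}
For a left vertex $u$ and a right vertex $v$ outside $U$, Shapley's inequality~\cite{Shapley} states that
\begin{equation}\label{eq:shapley}
\nu(U+u+v)-\nu(U+u)-\nu(U+v)+\nu(U)\ge0.
\end{equation}
To verify it, take minimum vertex covers $K_1$ of $H[U+u+v]$ and $K_2$ of $H[U]$. The left vertices of $(K_1\cup K_2)-u$ and the right vertices of $K_1\cap(K_2+v)$ together cover $H[U+v]$. The symmetric choice covers $H[U+u]$, and the two sizes add up to $|K_1|+|K_2|$.

Let $f(s,t)=\E[\nu(U)\mid s,t]$, which is a polynomial, nondecreasing in each variable. Its mixed derivative $\partial_s\partial_tf$ is the sum, over all left $u$ and right $v$, of the expected left side of (\ref{eq:shapley}) evaluated at $U\setminus\{u,v\}$. If $u,v\in X$ are adjacent, that quantity is at least $1$, because the edge $uv$ extends any matching of $H[U]$. Hence $\E[e(H[X])\mid s,t]\le\partial_s\partial_tf$. Averaging over $s$ and $t$ gives $\E\,e(H[X])\le f(b,b)/b^2\le N/b$.

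Similarly, the expected number of left vertices outside $U\cup X$ is at most $\partial_sf$, whose average is at most $f(b,b)/b$. The same holds on the right, and $\E|U|\le bN$. Every edge of a matching either meets $D$ or lies in $H-D$, so $f(b,b)\le b|D|+b^2e(H-D)$. The second bound follows.
\end{proof}

\section{Proof of Proposition~\ref{prop:sparse}}\label{app:sparse}

We first bound the effect of one vertex on $Z$. The coefficients of $\mathsf T_k(1-2u)$ alternate in sign, so their absolute values sum to $\mathsf T_k(3)\le6^k$. Hence $|\varphi_j|\le6^k$, and $\varphi_j=0$ unless $j$ is even and $0<j<2k$. In a graph of maximum degree at most $B$, at most $2k^2B^{2k}$ closed walks of these lengths pass through a given vertex. Deleting a vertex from such a graph therefore changes $Z$ by at most
\begin{equation}\label{eq:lip}
2k^2(6B^2/a^2)^k\le B^{3k}=\exp(12R^3\log R)\le e^{aB/2}.
\end{equation}

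Note that $e^B\le\Lambda(a)$. Apply Lemma~\ref{lem:tail} to $S_1$ with $\Delta=B$ and with $\Delta=B_0$. Except with probability $2e^{-N/\Lambda(a)}$, we obtain sets with
\[
|D_B|\le2e^{-aB}N\le aN,\qquad|D_{B_0}|\le2e^{-1/a}N\le aN.
\]
Fix such an $S_1$, and let $H'=H[Y\setminus D_B]$. There are five sources of error.

\begin{enumerate}
\item By Hoeffding's inequality, $|Y\cap S_2|/a$ is within $aN$ of $|Y|$, except with probability $2e^{-2a^4N}$.
\item We have $|\nu(H[Y])-\nu(H')|\le|D_B|\le aN$.
\item A walk $\omega$ of $H'$ lies in $H'[S_2]$ with probability $a^{v(\omega)}$, so $\E Z(H'[S_2])=\frac12\sum_\omega\varphi_{|\omega|}$. By Lemma~\ref{lem:roots}, this is within $2aN$ of $\nu(H')$.
\item By (\ref{eq:lip}) and McDiarmid's inequality, $Z(H'[S_2])$ is within $aN$ of its expectation, except with probability $2\exp(-2a^2e^{-aB}N)$.
\item Both $H'[S_2]$ and the graph $K$ chosen by the algorithm have maximum degree at most $B$. Each omits at most $|D_B|$ vertices of $H[Y\cap S_2]$, since $K$ is a largest such graph. Comparing each with their intersection, (\ref{eq:lip}) gives
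\[
|Z(K)-Z(H'[S_2])|\le2|D_B|e^{aB/2}\le4e^{-aB/2}N\le aN.
\]
\end{enumerate}
The probabilities in items 1 and 4 are each at most $2e^{-N/\Lambda(a)}$. Since $\alpha(H[Y])=|Y|-\nu(H[Y])$, the proposition follows. \qed

\section{Proof of Proposition~\ref{prop:general}}\label{app:general}

Since $r_0$ is small, $r_{j+1}\le r_j/2$ and $1/r_{j+1}=4\exp\exp(5r_j^{-8})\le\exp^{(3)}(1/r_j)$. As $3J+1\le16/\eps$, the hypothesis on $N$ gives $N\ge e^{1/r_J}\ge r_J^{-2}$. Hence $r_jN\ge1/r_0$ for all $j\le J$.

\subsection{All candidates are estimated accurately}

Let $\mathcal E$ be the event that every call to Algorithm~\ref{alg:sparse} returns $\alpha(G[Y])\pm6r_0N$, where $Y$ is the set defined in that call. At scale $j$ there are at most $2^{|P_{j+1}|}$ sets $X$, and they are independent of $S_{j,1},S_{j,2}$. Each vertex lies in $P_{j+1}$ independently with probability at most $3r_{j+1}$, so $\E\,2^{|P_{j+1}|}\le e^{3r_{j+1}N}$. By Proposition~\ref{prop:sparse},
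\[
\Pr[\mathcal E^c]\le\sum_{j<J}e^{3r_{j+1}N}\cdot6e^{-4r_{j+1}N}\le6Je^{-1/r_0}.
\]
On $\mathcal E$ we have $\hat\alpha\le\alpha(G)+6r_0N$.

\subsection{Some candidate is nearly optimal}

Fix a maximum independent set $I$, and let $A_{J+1}=V$. For $j=J,\dots,0$, let $A_j$ be the set $A''$ of Lemma~\ref{lem:cont}, applied to $A_{j+1}$ with the samples $T_j,T_j'$. Then $A_0\subseteq\dots\subseteq A_J$, and by induction $A_j=V\setminus\Gamma(F_j)$ for some $F_j\subseteq P_j$. The lemma gives
\[
\E|I\setminus A_j|\le\sum_ir_iN\le2r_0N,\qquad\E\,e(G[A_j])\le N/r_j^2.
\]
The sets $A_{j+1}\setminus A_j$ are disjoint, so there is a fixed $j<J$ with $\E|A_{j+1}\setminus A_j|\le N/J$.

Consider the call at this scale with $F=F_{j+1}$, and let $X$ and $Y$ be its sets. The sets $A_i$ are independent of $U_j$. So Lemma~\ref{lem:extract} applies to $H=G[A_{j+1}]$, with $D=A_{j+1}\setminus A_j$ and $b=r_j^3$, and yields
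\[
\E\,e(G[X])\le N/r_j^3,\qquad\E|A_{j+1}\setminus X|\le r_j^3N+2N/J+2r_jN.
\]
Furthermore, $\E|X\setminus Y|\le2r_j^4\,\E\,e(G[X])\le2r_jN$. Altogether, $\E|I\setminus Y|\le(2/J+7r_0)N$.

On $\mathcal E$ we have $\hat\alpha\ge\alpha(G)-|I\setminus Y|-6r_0N$. Combining the two directions,
\[
\E|\hat\nu-\nu(G)|=\E|\hat\alpha-\alpha(G)|\le\big(2/J+13r_0+6Je^{-1/r_0}\big)N\le\eps N,
\]
because $J=\lceil4/\eps\rceil$ and $r_0\le\eps/C$. \qed

\section{Lower Bound for Estimating Transport}\label{app:lb}

We first prove a lower bound for matchings, and then embed the graphs in a metric space.

\begin{proposition}\label{prop:lb}
Fix $\ell\ge2$. There are random bipartite graphs $G_0,G_1$ on $[N]$, with laws invariant under permutations of $[N]$, and constants $\nu_0,\nu_1$ with $\nu_1-\nu_0>8^{-\ell}/3$, such that as $N\to\infty$:
\begin{enumerate}
\item $\nu(G_h)/N\to\nu_h$ in probability, for $h=0,1$;
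\item for some $m=\Theta(N/(\log N)^{5/(\ell-1)})$, the laws of the subgraphs of $G_0$ and $G_1$ induced on $[m]$ have total variation distance $o(1)$.
\end{enumerate}
\end{proposition}

The graphs are layered, and each vertex carries a hidden bit. Learning about one bit requires learning about more than $k$ bits in the layer below. The two graphs differ only in the bits of the top layer, so only trees of size $k^{\ell-1}$ can tell them apart, and the sample contains no tree that large.

\subsection{The construction}

In this appendix, $R=\lceil\log N\rceil$, $k=\lceil(2R)^{1/(\ell-1)}\rceil$, $\gamma=k^4/N$ and $m=\lfloor N/k^5\rfloor$.

\begin{lemma}\label{lem:bit}
There are finitely supported distributions $\pi_0,\pi_1$ on $[0,k^3]$ with the same first $k$ moments, such that $\pi_b(\{b\})=1-O(1/k)$ for $b=0,1$.
\end{lemma}

\begin{proof}
Take the $k+2$ nodes $0$, $1$ and $ki^2$ for $1\le i\le k$. The divided-difference weights $c_z=\prod_{z'\ne z}(z-z')^{-1}$ annihilate all polynomials of degree at most $k$. Since $\prod_{j\in[k],\,j\ne i}|i^2-j^2|=(k-i)!(k+i)!/(2i^2)$,
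\[
\left|\frac{c_{ki^2}}{c_0}\right|=\frac{2\,(k!)^2}{(ki^2-1)(k-i)!(k+i)!}\le\frac4{ki^2}.
\]
The weights sum to zero, so $c_1/c_0=-1+O(1/k)$. Let $\pi_0$ and $\pi_1$ be the normalized positive and negative parts of $(c_z/c_0)_z$.
\end{proof}

In $G_h$, each vertex independently receives a \emph{type} $x$, which consists of:
\begin{itemize}
\item a level $i\in\{0,\dots,\ell\}$, chosen with probability $w_i$ proportional to $8^{-i}$;
\item a bit $b$, which is uniform if $i<\ell$ and equals $h$ if $i=\ell$;
\item a value $\theta\sim\pi_b$ and an independent uniform sign $\sigma$.
\end{itemize}
Put $\beta=2b-1$ and $s=\sigma(1-\theta/k^3)$. Define a symmetric kernel $\kappa$ with values in $[0,1]$, which vanishes except between consecutive levels. For $x$ at level $i$ and $y$ at level $i-1$, let
\[
\kappa(x,y)=b(x)\quad\text{if }i=1,\qquad\kappa(x,y)=\frac{1+s(x)\beta(y)}2\quad\text{if }i\ge2.
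\]
Join each pair of vertices $u,v$ by an independent Poisson number of edges with mean $\gamma\kappa(x_u,x_v)$. The graph $G_h$ is the underlying simple graph. It is bipartite by the parity of the levels.

\subsection{The matching sizes differ}

Call a vertex \emph{typical} if $\theta=b$. With high probability, all but $o(N)$ vertices are typical. A typical vertex is \emph{free} if it is at level $0$, or at level $1$ with $b=0$, or at a higher level with $b=0$ and $\sigma=1$. The other typical vertices are \emph{bound}.

The kernel vanishes between free vertices, so they form an independent set. Thus $\nu(G_h)$ is at most the number of bound vertices plus $o(N)$.

Conversely, $\kappa\ge1/(2k^3)$ between each bound vertex at level $i$ and each free vertex at level $i-1$. Let $\zeta=k^{-1/3}$. The probability that these two classes have subsets of size at least $\zeta N$ with no edge between them is at most $4^N\exp(-k\zeta^2N/2)=o(1)$. So a maximal matching between the classes leaves fewer than $\zeta N$ vertices unmatched in one of them. The free class has at least $(w_{i-1}/4-o(1))N=(2w_i-o(1))N$ vertices, and the bound class has at most $(w_i+o(1))N$. Hence all but $o(N)$ bound vertices are matched. These matchings are disjoint for different $i$.

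It follows that $\nu(G_h)/N$ converges to the limiting fraction $\nu_h$ of bound vertices. Only level $\ell$ depends on $h$. There, half of the typical vertices are bound if $h=0$, and all are bound if $h=1$. So $\nu_1-\nu_0=w_\ell/2>8^{-\ell}/3$.

\subsection{Small trees have the same density}

For a tree $T$, let $t_h(T)=\E\prod_{uv\in E(T)}\kappa(x_u,x_v)$, where the types are independent and drawn as in $G_h$.

\begin{lemma}\label{lem:tree}
If $T$ has at most $k^{\ell-1}$ vertices, then $t_0(T)=t_1(T)$.
\end{lemma}

\begin{proof}
Condition on the levels, whose law does not depend on $h$. We may assume that every edge joins consecutive levels. Expand the product of the factors $1+s\beta$. Each term corresponds to the set $F$ of edges that contribute $s\beta$, and its expectation factors over the vertices. Let $d^-(v)$ and $d^+(v)$ count the edges of $F$ going down and up from $v$. A vertex at level $2$ or higher contributes the factor $\E[s^{d^-(v)}\beta^{d^+(v)}]$. Call $v$ \emph{branching} if $d^-(v)>k$.

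Suppose that the term of $F$ depends on $h$. Then it is nonzero for some $h$, and the following hold.
\begin{enumerate}
\item[(i)] Every $d^-(v)$ is even, because $\sigma$ is a uniform sign.
\item[(ii)] Every vertex at a level in $\{2,\dots,\ell-1\}$ with $d^+(v)=1$ is branching, because $\E[s^j\beta]=0$ for $j\le k$ by Lemma~\ref{lem:bit}.
\item[(iii)] Some vertex at level $\ell$ is branching, because at that level $\E[s^j]$ does not depend on $h$ for $j\le k$.
\end{enumerate}

We claim that from a branching vertex $v$ at level $i\ge2$, at least $k^{i-1}$ other vertices can be reached by paths in $F$ whose first step is downward. This is clear for $i=2$. For $i\ge3$, extend each downward edge at $v$ to a maximal path from $v$ in $F$ within levels $i$ and $i-1$. Since $T$ is a tree, the last vertex of this path has exactly one edge of $F$ between these levels. By (i) it is at level $i-1$, and by (ii) it is branching. By induction, at least $k^{i-2}$ vertices lie beyond it. Different edges at $v$ lead to disjoint parts of $T$, which proves the claim.

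By (iii), $T$ then has more than $k^{\ell-1}$ vertices, a contradiction.
\end{proof}

\subsection{The samples are indistinguishable}

Let $P_h$ be the joint law of the types and the multigraph on $[m]$, and let $\lambda=\gamma m\le1/k=o(1)$. Given the types, the probability that the multigraph equals a given forest $F$ is
\[
\gamma^{e(F)}\prod_{uv\in E(F)}\kappa(x_u,x_v)\cdot\exp\Big(-\gamma\sum_{u<v}\kappa(x_u,x_v)\Big).
\]
The exponential couples the components of $F$, and our first step is to remove this coupling. Define
\[
d_h(x)=\E_y\kappa(x,y),\qquad\bar d=\E\,d_h(x),\qquad\tilde\kappa(x,y)=\kappa(x,y)-d_h(x)-d_h(y)+\bar d.
\]
By Lemma~\ref{lem:tree}, $\bar d$ does not depend on $h$. Let $\Xi=\gamma\sum_{u<v}\tilde\kappa(x_u,x_v)$, and let $Q_h$ be the measure $e^{\Xi}P_h$.

We have $|\tilde\kappa|\le2$, and $\tilde\kappa$ has mean zero in each argument. In the expansion of $\E\,\Xi^{2j}$, a term therefore vanishes unless each vertex in it appears at least twice. A surviving term is a sequence of $4j$ vertices with at most $2j$ distinct values. There are at most $\binom m{2j}(2j)^{4j}$ such sequences if $2j\le m$, and at most $m^{4j}$ otherwise; both numbers are at most $(2emj)^{2j}$. Hence $\E\,\Xi^{2j}\le(4e\lambda j)^{2j}$, and
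\begin{equation}\label{eq:PQ}
\|Q_h-P_h\|_1=\E|e^\Xi-1|\le\sum_{j\ge1}\frac{(4e\lambda j)^j}{j!}\le\sum_{j\ge1}(4e^2\lambda)^j=o(1).
\end{equation}

The mass that $Q_h$ gives to a forest factors over its components $T$:
\[
Q_h(F)=\gamma^{e(F)}e^{\gamma\binom m2\bar d}\prod_T\psi_h(T),\qquad
\psi_h(T)=\E\Big[\prod_{uv\in E(T)}\kappa(x_u,x_v)\;e^{-\gamma(m-1)\sum_{v\in T}d_h(x_v)}\Big].
\]
Suppose that $T$ has at most $R$ vertices, and expand the exponential in $\psi_h(T)$ up to order $R-1$. Multiplying by $d_h(x_v)$ amounts to attaching a new leaf at $v$. So every term is a multiple of the density of a tree on at most $2R\le k^{\ell-1}$ vertices, and does not depend on $h$. The remainder is at most $t_h(T)(\lambda R)^R/R!\le t_h(T)(e\lambda)^R$ in absolute value. Also $\psi_h(T)\ge t_h(T)e^{-\lambda R}$, and $t_0(T)=t_1(T)$. Therefore
\[
|\psi_1(T)-\psi_0(T)|\le2(e^2\lambda)^R\,\psi_0(T)=o(N^{-2})\,\psi_0(T).
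\]
It follows that $Q_1(F)=(1+o(1))Q_0(F)$, uniformly over forests whose components have at most $R$ vertices.

Under $P_h$, the expected number of cycles, counting double edges, is at most $\sum_{j\ge2}\lambda^j=o(1)$. The expected number of subtrees on $R+1$ vertices is at most
\[
\binom m{R+1}(R+1)^{R-1}\gamma^R\le em(e\lambda)^R=o(1).
\]
So the multigraph is such a forest with probability $1-o(1)$. Together with (\ref{eq:PQ}), this completes the proof of Proposition~\ref{prop:lb}. \qed

\subsection{From graphs to a metric space}

Let $N=n$. The points of the space are the pairs $(A,j)$, where $A$ is an $N$-element subset of $[N^2]$ and $j\in\{0,1\}$. The points $(A,0)$ and $(A',1)$ are at distance $1/2$ if $|A\cap A'|=1$, and all other pairs of distinct points are at distance $1$. This is a metric, and it depends only on $n$.

Given a bipartite graph $G$ on $[N]$, create one label for each edge, and $N-\deg(v)$ private labels for each vertex $v$. Map the labels into $[N^2]$ by a uniformly random injection, and let $A_v$ be the image of the $N$ labels at $v$. Then $|A_u\cap A_v|=1$ exactly when $u$ and $v$ are adjacent. Let $p$ be uniform on the points $(A_v,0)$, and $q$ uniform on the points $(A_v,1)$. Since $G$ is bipartite, the pairs at distance $1/2$ in these supports form two disjoint copies of $G$. Hence
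\[
W(p,q)=1-\nu(G)/N.
\]

For any $S\subseteq[N]$, the joint law of $(A_v)_{v\in S}$ depends only on $G[S]$. A sample of at most $m/2$ draws from each of $p$ and $q$ involves at most $m$ vertices, chosen independently of $G$. By Proposition~\ref{prop:lb}, its laws for $G=G_0$ and $G=G_1$ have total variation distance $o(1)$, while $W(p,q)$ concentrates around two values that differ by more than $8^{-\ell}/3$. So for $\eps\le8^{-\ell-1}$ and large $n$,
\[
m^*(n,\eps)>m/2=\Omega\big(n/(\log n)^{5/(\ell-1)}\big).
\]
Taking $\ell=\lfloor\log_8(1/\eps)\rfloor-1$ gives the lower bound of Theorem~\ref{thm:main}. \qed

\end{document}
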